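# The Price of Few Effective Edges: A Reciprocal Law for Generalization in Graph Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the generalization error of graph attention networks by an increasing function of the number of effective edges, and they recommend reducing that number. We ask how good such a guarantee can become when the attention mechanism may be redesigned freely. Consider norm-bounded networks of fixed depth and width on $d$-regular graphs, where layer $\ell$ keeps at most $k_\ell$ edges per node. The edges may be chosen by any permutation-equivariant rule that retains half of its weight when the neighbors have evenly spaced scalar scores. For every such choice of rules, we prove that every learner with $m$ labels has worst-case error $\Omega(\min\{1,m^{-1/2}\prod_\ell d/k_\ell\})$, even without label noise. Soft-thresholded softmax nearly attains this bound, and the optimal number of labels for a fixed small error is $\Theta(\prod_\ell(d/k_\ell)^2)$. The best possible worst-case guarantee therefore deteriorates as effective edges are removed. For arbitrary configurations of scores, a geometric quantity, the isolation radius, determines the optimal number of labels up to a factor $\log d$.

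## 1. Introduction

Graph attention networks (GATs) let each node decide which of its edges to use (Veličković et al., 2018). Concentrating attention on a few edges can filter noise and makes predictions easier to interpret. It is natural to hope that it also reduces the number of labels needed for learning.

Wang et al. (2026) formalize this hope through the *structural complexity* $\eta_\tau^{(\ell)}$, the number of attention weights in layer $\ell$ that are at least $\tau$. For two-layer GATs with $m$ labeled nodes, they state a generalization bound proportional to $\sqrt{\eta_\tau^{(1)}\eta_\tau^{(2)}/m}$.

However, this expression is at least $\sqrt m$ once every labeled node has an effective edge in each layer. An informative version would need a smaller quantity, such as the number of effective edges per node. It might also need a better attention mechanism, since hard thresholding is discontinuous. A counterexample for one mechanism would leave that possibility open.

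In this paper, we optimize over all permutation-equivariant ways of turning scores into attention weights. For two layers with evenly spaced scalar scores and edge budgets $\eta^{(\ell)}=nk_\ell$, the optimal error is governed by

$$
\frac{|E|^2}{\eta^{(1)}\eta^{(2)}\sqrt m}.
$$

The layers do interact multiplicatively, as Wang et al. suggest, but the edge counts appear in the denominator.

Our contributions are the following.

1. We determine, up to constants, the smallest Lipschitz constant of a sparse attention rule that is active at any given configuration of scores.
2. We show that this instability multiplies across layers for every choice of rules. This gives a lower bound against all learning algorithms, including a version for the two-layer GAT architecture.
3. We prove upper bounds that match the required number of labels up to constants for evenly spaced or uniformly random scores, and up to $\log d$ in general.

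Section 2 introduces the setting and reviews earlier work. Section 3 studies the instability of sparse rules. Section 4 derives the generalization bounds, and Section 5 concludes.

## 2. Preliminaries

This section defines the networks and the error measures, and then relates our question to existing theory.

### 2.1 Notation

Let $G=(V,E)$ be an undirected $d$-regular graph with $n$ nodes and neighborhoods $\mathcal N(v)$. Features satisfy $\|x_v\|_2\le1$ and may have any dimension. Each neighbor receives a *score* in $\mathbb R^q$, where $q=1$ for ordinary attention. A *profile* is a list $z=(z_1,\dots,z_d)$ of scores in $[0,1]^q$. Distances between scores, and between lists of scores, are measured in $\|\cdot\|_\infty$. Edge budgets are integers with $1\le k<d$. We write

$$
\kappa=2\cdot3^q,\qquad
\Phi(x)=\begin{cases}x\log(e/x),&0<x\le1,\\ 1,&x>1.\end{cases}
$$

The function $\Phi$ is nondecreasing, and $\Phi(ax)\le a\Phi(x)$ for $a\ge1$.

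### 2.2 Graph Neural Networks with General Attention

**Definition 1 (Attention rule).** A *rule* is a map $\pi:(\mathbb R^q)^d\to[0,1]^d$ that satisfies $\|\pi(z)\|_1\le1$ and commutes with permutations of the $d$ indices. It is *$k$-sparse* if $\|\pi(z)\|_0\le k$ for all $z$. It is *active at $z$* if $\|\pi(z)\|_1\ge1/2$.

Equivariance forces equal scores to receive equal weights. We assume neither continuity nor monotonicity. Some activity requirement is needed to exclude the zero rule, and we impose it at just one profile per layer.

Any rule can be made $k$-sparse by the soft threshold

$$
T_k(p)_u=\frac{((k+1)p_u-1)_+}{k},
$$

which is $2$-Lipschitz in each coordinate. We call $\pi$ *$k$-selective at $z$* if either $\pi$ or $T_k\circ\pi$ is $k$-sparse and active at $z$.

This notion covers dense attention with few effective edges. Since $T_k(p)_u\ge2p_u/3$ whenever $p_u\ge3/k$, a rule is $k$-selective at $z$ if its weights of size at least $3/k$ sum to at least $3/4$ there.

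Given rules $\pi^{(1)},\dots,\pi^{(K)}$, a network computes $h_v^{(0)}=W^{(0)}x_v\in\mathbb R^w$ and

$$
\begin{aligned}
\alpha_v^{(\ell)}&=\pi^{(\ell)}\big((P^{(\ell)}h_u^{(\ell-1)})_{u\in\mathcal N(v)}\big),\\
h_v^{(\ell)}&=\sigma\Big(U^{(\ell)}h_v^{(\ell-1)}+\sum_{u\in\mathcal N(v)}\alpha_{vu}^{(\ell)}W^{(\ell)}h_u^{(\ell-1)}\Big)\in\mathbb R^w.
\end{aligned}\tag{1}
$$

Here $\sigma$ is the ReLU, and the prediction $f(v)$ is the first coordinate of $h_v^{(K)}$. The class $\mathcal F$ consists of all such networks whose matrices have spectral norm at most $R$. If $\pi^{(\ell)}$ is $k_\ell$-sparse, every network in $\mathcal F$ has $\eta_\tau^{(\ell)}\le nk_\ell$ for every $\tau>0$.

We fix $K$, $q$, $w\ge(4K+1)q$ and $R\ge4\sqrt q$. Constants $c,C>0$ depend only on these four quantities.

A learner knows the graph and the features $X$. It receives $m$ independent examples from a distribution $\mathcal D$ on $V\times[0,1]$ and may output any predictor $\hat f$. With risk $\epsilon(f)=\mathbb E_{\mathcal D}|f(v)-y|$ and independent uniform signs $\zeta_j$, define

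$$
\mathcal E_m=\sup_{G,X}\ \inf_{\hat f}\ \sup_{\mathcal D}\Big[\mathbb E\,\epsilon(\hat f)-\inf_{f\in\mathcal F}\epsilon(f)\Big],
\qquad
\mathfrak R_m=\sup_{G,X,v_1,\dots,v_m}\mathbb E_\zeta\sup_{f\in\mathcal F}\Big|\frac1m\sum_{j=1}^m\zeta_jf(v_j)\Big|.
$$

Symmetrization and contraction give $\mathcal E_m\le2\mathfrak R_m$. It therefore suffices to bound $\mathcal E_m$ from below and $\mathfrak R_m$ from above.

### 2.3 Generalization Theory for Sparse Attention

Theorem 3 of Wang et al. (2026) states that, with probability at least $1-\delta$,

$$
\epsilon(f)\le\hat\epsilon(f)+2LR_1R_2B\sqrt{\frac{\eta_\tau^{(1)}\eta_\tau^{(2)}}m}+\sqrt{\frac{2\log(2/\delta)}n}.
$$

Here $\hat\epsilon$ is the empirical risk, $L$ is the Lipschitz constant of the loss, and $R_1,R_2,B$ bound the weights and features. We adopt their notion of structural complexity but do not use this inequality.

Fan and Tan (2026) obtain a Rademacher bound of order $\sqrt{k\log(ed/k)/m}$ for input-independent sparse aggregation, and they explicitly leave input-dependent selection aside. Ram et al. (2025) give conditions under which attending to the largest scores improves stability-based guarantees. For dense softmax, norm-based upper bounds are due to Edelman et al. (2022) and Trauger and Tewari (2024). Yang et al. (2026) give nearly tight VC bounds for transformers in terms of parameter counts.

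Closer to our method, Epasto et al. (2020) optimize smoothness over all replacements for softmax. They prove that a rule whose expected score is always within $\delta$ of the maximum has $\ell_\infty\to\ell_1$ Lipschitz constant $\Omega(\log d/\delta)$. Our rules need not favor large scores, so their theorem does not apply. Veličković et al. (2025) show that softmax with bounded logits disperses as $d$ grows, and Tran Huu et al. (2026) analyze the discontinuities of top-$k$ routing.

We know of no earlier sample complexity lower bound that covers all sparse equivariant rules, or of a determination of the best rule for a given edge budget.

## 3. Instability Caused by Sparse Attention

This section shows that a sparse rule must react strongly to some small change in its scores, and identifies the scale of that change.

### 3.1 The Isolation Radius as a Measure of Selectability

For a cube $Q=a+[0,r)^q$, let $3Q=a+[-r,2r)^q$ be its *triple*. Given a profile $z$, let $N(Q)=|\{u:z_u\in Q\}|$.

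**Definition 2 (Isolation radius).** A cube $Q$ is *$k$-isolated* if

$$
0<N(3Q)\le\min\{k,\ \kappa N(Q)\}.
$$

The *isolation radius* $\rho_k(z)$ is the supremum of the side lengths of such cubes, or zero if there are none.

Our main example is the *grid profile* $z^\circ$. For $d=\nu^q$, it lists the points of $\{1/\nu,2/\nu,\dots,1\}^q$.

**Lemma 1.** *Every profile has $\rho_k(z)\le1$. If some $k$-sparse rule is active at $z$, then $\rho_k(z)>0$. Moreover, $\rho_k(z^\circ)\le(k/d)^{1/q}$.*

*Proof.* An isolated cube of side $r$ contains a score, and its triple contains all scores within distance $r$ of that score. There are at most $k<d$ of these, so $r<1$. For the grid there are at least $\min\{\nu,\lfloor r\nu\rfloor+1\}^q\ge r^qd$ of them, which gives the last claim. Finally, a score that receives positive weight from a $k$-sparse rule has multiplicity at most $k$. A sufficiently small cube around it is therefore isolated. ∎

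### 3.2 Impact of Sparsity on the Stability of Attention

A rule is *$L$-Lipschitz* if $\|\pi(z)-\pi(z')\|_1\le L\|z-z'\|_\infty$ for all inputs. The next theorem shows that the best possible $L$ has order $1/\rho_k(z)$.

**Theorem 1.** *Let $z$ be a profile with $\rho=\rho_k(z)>0$.*

*(a) For every $k$-sparse rule $\pi$ active at $z$, there are a profile $z'$ and an index $i$ such that*

$$
z_i'=z_i,\qquad\|z-z'\|_\infty\le6\rho,\qquad\sum_{u\ne i}|\pi_u(z)-\pi_u(z')|\ge\frac1{2\kappa}.
$$

*(b) Some $k$-sparse rule active at $z$ is $(16\kappa/\rho)$-Lipschitz.*

*Proof.* (a) Put $r=2\rho$ and tile $\mathbb R^q$ by the cells $r(a+[0,1)^q)$ with $a\in\mathbb Z^q$. No cell is isolated. One of the $3^q$ residue classes of $a$ modulo $3$ carries at least a fraction $3^{-q}=2/\kappa$ of the weight of $\pi(z)$. Call the cells in that class *central*. Their triples tile $\mathbb R^q$.

Since $k<d$, there is an index $i$ with $\pi_i(z)=0$. Within each occupied triple, move all scores onto one of them, using $z_i$ in the triple that contains it. The resulting profile $z'$ has $z_i'=z_i$ and $\|z-z'\|_\infty\le3r$.

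Define $y\in[-1,1]^d$ by $y_i=0$ and

$$
y_u=\mathbf 1[z_u\text{ lies in a central cell}]-1/\kappa\qquad(u\ne i).
$$

Then $\langle\pi(z),y\rangle\ge\|\pi(z)\|_1/\kappa\ge1/(2\kappa)$. It remains to show that $\langle\pi(z'),y\rangle\le0$.

The weights $\pi(z')$ are constant on each occupied triple $3Q$. If $N(3Q)>k$, sparsity forces that constant to be zero. Otherwise $N(3Q)\ge\kappa N(Q)+1$, because $Q$ is not isolated. In that case

$$
\sum_{u:\,z_u\in3Q}y_u\le N(Q)-\frac{N(3Q)-1}\kappa\le0.
$$

Every triple thus contributes a nonpositive amount.

(b) Choose an isolated cube $Q$ of side $r\ge\rho/2$. Fix the numbers $j=N(3Q)$ and $j_0=N(Q)$, both computed from $z$. For an arbitrary input $\xi$, set

$$
g_u=\big(1-\operatorname{dist}(\xi_u,Q)/r\big)_+,\qquad
a_u=(g_u-g_{(j+1)})_+,\qquad
\pi(\xi)=\frac a{\max\{j_0,\|a\|_1\}},
$$

where $g_{(j+1)}$ is the $(j+1)$-st largest entry of $g$. This rule is equivariant and has at most $j\le k$ nonzero weights.

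At $\xi=z$, only scores in $3Q$ can have $g_u>0$. Hence $g_{(j+1)}=0$, $\|a\|_1\ge j_0$ and $\|\pi(z)\|_1=1$.

An input change of size $\gamma$ changes each $a_u$ by at most $2\gamma/r$, and it affects at most $2j$ entries. Radial projection onto the unit ball is $2$-Lipschitz in any norm. So $\pi$ changes by at most $8j\gamma/(j_0r)\le16\kappa\gamma/\rho$. ∎

**Corollary 1.** *Let $\pi$ be $k$-selective at $z$, let $\gamma>0$, and put $c_0=1/(28\kappa)$. There are profiles $z^\pm$, an index $i$ and a vector $y\in[-1,1]^d$ with $z_i^+=z_i^-$, $y_i=0$, $\|z^+-z^-\|_\infty\le\gamma$, and*

$$
\langle\pi(z^+)-\pi(z^-),y\rangle\ge c_0\min\{1,\gamma/\rho_k(z)\}.
$$

*Proof.* Apply Theorem 1(a) to $\pi$ or to $T_k\circ\pi$. In both cases $\sum_{u\ne i}|\pi_u(z)-\pi_u(z')|\ge1/(4\kappa)$. Cut the segment from $z$ to $z'$ into $\lceil6\rho/\gamma\rceil\le7\max\{1,\rho/\gamma\}$ equal pieces. By the triangle inequality, the corresponding sum across some piece is at least $c_0\min\{1,\gamma/\rho\}$. Let $z^\pm$ be the endpoints of that piece, and let $y_u$ be the sign of $\pi_u(z^+)-\pi_u(z^-)$ for $u\ne i$. ∎

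**Remark 1.** Every selective rule can therefore amplify a small signal by a factor of order $1/\rho_k(z)$. The fixed index $i$ will let us connect these amplifiers in an undirected graph, where a node also sees the neighbor that it feeds.

## 4. Generalization under a Structural Complexity Budget

We first convert instability into a lower bound for all learners. We then prove upper bounds and combine the two.

### 4.1 A Lower Bound for Every Attention Rule

**Theorem 2.** *Suppose that each $\pi^{(\ell)}$ is $k_\ell$-selective at a profile $z^{(\ell)}$. Put $\rho_\ell=\rho_{k_\ell}(z^{(\ell)})$ and $\Lambda=\prod_{\ell=1}^K\rho_\ell^{-1}$. Then*

$$
\mathcal E_m\ge\frac{c_0^K}4\min\Big\{1,\frac\Lambda{\sqrt{2m}}\Big\}.
$$

*This holds even when the labels are generated without noise by a network in $\mathcal F$.*

*Proof.* **Amplifiers.** Put $M=2m$, $\gamma_0=M^{-1/2}$ and $\gamma_\ell=c_0\min\{1,\gamma_{\ell-1}/\rho_\ell\}$. Since every $\rho_\ell\le1$, induction gives

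$$
\gamma_K\ge c_0^K\min\{1,\Lambda/\sqrt M\}.\tag{2}
$$

Apply Corollary 1 to $\pi^{(\ell)}$ with step $\gamma_{\ell-1}$, obtaining $z^{\ell,\pm}$, $i_\ell$ and $y^\ell$. The numbers $g_\ell^\pm=\langle\pi^{(\ell)}(z^{\ell,\pm}),y^\ell\rangle$ lie in $[-1,1]$ and satisfy $g_\ell^+-g_\ell^-\ge\gamma_\ell$.

**Graph.** Take $M$ complete rooted trees of depth $K$ in which every non-leaf has degree $d$. Each tree has $d(d-1)^{K-1}$ leaves. Joining the leaves into disjoint $d$-cliques makes the graph $d$-regular. Leaves have level $0$, and roots have level $K$. Number the neighbors of each node of level $\ell\ge1$ by $1,\dots,d$, giving its parent, if it has one, the number $i_\ell$.

A node $u$ of level $\ell-1$ that is neighbor number $\iota(u)$ of its parent gets the *targets* $t_u^\pm=z^{\ell,\pm}_{\iota(u)}$. Roots get $t^-=0$ and $t^+=\gamma_Ke_1$. Thus the two targets of a node of level $\ell$ lie in $[0,1]^q$ and differ by at most $\gamma_\ell$.

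**Layers.** A hidden state consists of a working block $s\in\mathbb R^q$, followed by registers $o^1,a^1,\dots,o^K,a^K\in\mathbb R^q$. Each register is stored as its positive and negative parts, so the ReLU preserves it. This uses $(4K+1)q$ coordinates.

Let $P^{(\ell)}$ read the working block. Let $U^{(\ell)}$ copy the registers and replace the working block by $o^\ell$. Let $W^{(\ell)}$ write $a^\ell$ into the working block and zero elsewhere. These matrices have norm at most $\sqrt3$, and (1) becomes

$$
s_v^{(\ell)}=\sigma\Big(o_v^\ell+\sum_{u\in\mathcal N(v)}\alpha_{vu}^{(\ell)}a_u^\ell\Big).\tag{3}
$$

**Features.** Write $o_v^0$ for the working block of the input feature of $v$. For each node $v$ of level $\ell\ge1$, put $\lambda_v=(t_v^+-t_v^-)/(g_\ell^+-g_\ell^-)\in[-1,1]^q$, and set:

- $o_v^\ell=t_v^--g_\ell^-\lambda_v$;
- $a_u^\ell=y^\ell_{\iota(u)}\lambda_v$ for each child $u$ of $v$;
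- $o_p^{\ell-1}=z^{\ell,+}_{i_\ell}=z^{\ell,-}_{i_\ell}$ for the parent $p$ of $v$, if there is one.

The last value is the same for all children of $p$. For a leaf $u$, set $o_u^0=(t_u^++t_u^-)/2$. All other entries are zero.

Append $M$ further blocks of $q$ coordinates to the features. A leaf $u$ of tree $j$ has $\sqrt M(t_u^+-t_u^-)/2$ in block $j$, and all other appended entries vanish. Each resulting vector has squared norm at most $6q$. Divide it by $\sqrt{6q}$ to obtain $x_v$.

Let $J$ embed $\mathbb R^q$ as the working block. For $b\in\{\pm1\}^M$, define

$$
W_b^{(0)}=\sqrt{6q}\,\Big[I_w,\ \frac{b_1}{\sqrt M}J,\ \dots,\ \frac{b_M}{\sqrt M}J\Big].
$$

Its norm is $\sqrt{12q}\le R$, so it defines a network $f_b\in\mathcal F$.

**Propagation.** We claim that $s_v^{(\ell)}=t_v^{b_j}$ for every node $v$ of level $\ell$ in tree $j$. For leaves, this follows from the definition of $W_b^{(0)}$.

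Let $v$ have level $\ell\ge1$. By induction, its children present their targets as scores in layer $\ell$. Its parent $p$, if there is one, presents $o_p^{\ell-1}$. For $\ell=1$ this is immediate. For $\ell\ge2$ it follows from (3), because $a^{\ell-1}$ is supported on level $\ell-2$, while the neighbors of $p$ have level $\ell$ or $\ell+2$.

So $v$ sees exactly the profile $z^{\ell,b_j}$. Since $a_p^\ell=0$ and $y^\ell_{i_\ell}=0$, equation (3) gives

$$
s_v^{(\ell)}=\sigma\big(o_v^\ell+g_\ell^{b_j}\lambda_v\big)=t_v^{b_j}.
$$

This proves the claim. In particular, $f_b$ equals $\gamma_K\mathbf 1[b_j=1]$ at root $j$.

**Learning.** Draw $b$ uniformly, sample roots uniformly, and label them by $f_b$. At least half of the $2m$ roots are unobserved. Given the sample, the label of each unobserved root is uniform on $\{0,\gamma_K\}$. Every learner therefore has expected risk at least $\gamma_K/4$ for some $b$, while $f_b$ has risk zero. Equation (2) finishes the proof. ∎

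The construction uses the self term $U^{(\ell)}h_v^{(\ell-1)}$. The two-layer GAT of Wang et al. has no self term, and its attention weights sum to one. The product law holds there as well.

**Corollary 2.** *Let $K=2$, $q=1$, $d\ge8$, $R\ge17$ and $\tau>4/d$. Restrict $\mathcal F$ to $U^{(1)}=U^{(2)}=0$. Suppose that the weights of each rule always sum to one, and that at $z^\circ$ its weights of size at least $\tau$ sum to at least $3/4$. Then $\eta_\tau^{(\ell)}\le n/\tau$ for every network, and*

$$
\mathcal E_m\ge c\min\{1,(\tau d)^2/\sqrt m\}.
$$

*Proof.* The first claim holds because each row sums to one. Both rules are $\lceil3/\tau\rceil$-selective at $z^\circ$, so $\rho_\ell\le4/(\tau d)$ by Lemma 1. Keep the graph, the steps $\gamma_\ell$ and the profiles $z^{\ell,\pm}$ from the preceding proof.

Write $p^\pm=\pi^{(1)}(z^{1,\pm})$ and $\Delta=(p^+-p^-)/\|p^+-p^-\|_1$. By averaging, some index $i$ has $p_i^-+|\Delta_i|\le2/d\le1/4$. Consider vectors with $y_i=0$ and $y_u=A+B\operatorname{sgn}\Delta_u$ for $u\ne i$. Since $\sum_u\Delta_u=0$,

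$$
\begin{pmatrix}\langle p^-,y\rangle\\ \langle\Delta,y\rangle\end{pmatrix}
=\begin{pmatrix}1-p_i^-&g\\-\Delta_i&1-|\Delta_i|\end{pmatrix}\begin{pmatrix}A\\B\end{pmatrix}
\qquad\text{for some }|g|\le1.
$$

The determinant is at least $1-p_i^--2|\Delta_i|\ge1/2$, and $\|p^+-p^-\|_1\ge\gamma_1$. Hence every pair $t^\pm\in[0,1]$ with $|t^+-t^-|\le\gamma_1$ equals $\langle p^\pm,y\rangle$ for some $y$ with $y_i=0$ and $\|y\|_\infty\le8$.

Make each root neighbor number $i$ of all its children. Use the appended feature blocks, now on the roots as well as the leaves, so that each child of root $j$ sees the profile $z^{1,b_j}$. Give the leaves two value coordinates, which are zero on the roots. Let $\Delta'=\pi^{(2)}(z^{2,+})-\pi^{(2)}(z^{2,-})$. By the previous paragraph, the values can be chosen so that child number $u$ outputs

$$
\big(z_u^{2,b_j},\ \mathbf 1[\Delta_u'>0]\big).
$$

The unscaled features have norm at most $12$, so $\|W_b^{(0)}\|_2\le12\sqrt2<17$.

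Layer two uses the first output coordinate as its score and the second as its value. The two possible predictions at a root lie in $[0,1]$ and differ by $\|\Delta'\|_1/2\ge\gamma_2/2$. The learning argument gives $\mathcal E_m\ge\gamma_2/8$. ∎

### 4.2 Matching Upper Bounds

Define softmax at inverse temperature $\beta$ by $p_\beta(z)_u\propto\exp(\beta\mathbf 1^\top z_u)$. Our candidate for an optimal rule is $T_k\circ p_\beta$. Subtracting a threshold from softmax has been used in practice by Fu et al. (2026).

We analyze this rule by adding Gaussian noise to the weights, following Neyshabur et al. (2018) and, for graphs, Ju et al. (2023). Write $\|Y\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|Y|/b}\le2\}$. This is a norm, and it dominates the $L^2$ norm up to a constant. The next lemma avoids taking a maximum over neighbors.

**Lemma 2.** *Let $p$ be a fixed probability vector, and let $\tilde p_u\propto p_ue^{D_u}$. If $\|D_u\|_{\psi_1}\le b$ for every $u$, then $\big\|\,\|\tilde p-p\|_1\big\|_{\psi_1}\le3b$. No independence is required.*

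*Proof.* For $b>1$, use $\|\tilde p-p\|_1\le2$. For $b\le1$, put $Y=\log\sum_up_ue^{|D_u|/b}\ge0$, so that $\|Y\|_{\psi_1}\le1$. Normalization at most doubles the $\ell_1$ distance from $p$. Jensen's inequality then gives

$$
\|\tilde p-p\|_1\le2\sum_up_u(e^{|D_u|}-1)\le2(e^{bY}-1).
$$

Hence $\|\tilde p-p\|_1\le2\min\{1,e^{bY}-1\}\le2bY/\log2\le3bY$. ∎

**Theorem 3.** *(a) If $\pi^{(\ell)}=T_{k_\ell}\circ p_{\beta_\ell}$ with $\beta_\ell\ge1$, then $\mathfrak R_m\le C\,\Phi\big(m^{-1/2}\prod_\ell\beta_\ell\big)$.*

*(b) If each $\pi^{(\ell)}$ is $L_\ell$-Lipschitz with $L_\ell\ge1$, then $\mathfrak R_m\le C\,\Phi\big(\sqrt{(\log d)/m}\,\prod_\ell L_\ell\big)$.*

*Proof.* Collect all matrix entries in a vector $\theta$. Each matrix has at most $w$ rows, so networks in $\mathcal F$ have $\|\theta\|_2^2\le(3K+1)wR^2$.

Extend $f_\theta$ to all $\theta$ as follows. Project each $h_v^{(0)}$ onto the Euclidean ball of radius $R$. Project each matrix of layers $1,\dots,K$, in Frobenius norm, onto the spectral ball of radius $R$. These projections are nonexpansive and leave $\mathcal F$ unchanged. All hidden states now have norm at most $H=R(2R)^K$.

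**Noise stability.** Fix a network $f_\theta\in\mathcal F$ with parameters satisfying the norm bounds. Perturb $\theta$ to $\theta+sg$, where $g$ is standard Gaussian. Let $e_v^{(\ell)}$ be the Euclidean norm of the change in $h_v^{(\ell)}$. Let $\delta$ be the norm of the noise on all matrices other than $W^{(0)}$.

There are boundedly many such entries, so $\|\delta\|_{\psi_1}\le Cs$. The noise in $W^{(0)}x_v$ has law $N(0,s^2\|x_v\|_2^2I_w)$, so $\|e_v^{(0)}\|_{\psi_1}\le Cs$ as well.

In layer $\ell$, the score of $u$ changes by at most $H\delta+Re_u^{(\ell-1)}$. Writing $\tilde\alpha$ for the perturbed attention, equation (1) gives

$$
e_v^{(\ell)}\le2H\delta+Re_v^{(\ell-1)}+R\sum_u\alpha_{vu}^{(\ell)}e_u^{(\ell-1)}+RH\|\tilde\alpha_v^{(\ell)}-\alpha_v^{(\ell)}\|_1.\tag{4}
$$

The unperturbed weights $\alpha_{vu}^{(\ell)}$ are deterministic and sum to at most one.

In case (a), apply Lemma 2 to the last term and use that $T_{k_\ell}$ is $2$-Lipschitz. This yields

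$$
\max_v\|e_v^{(\ell)}\|_{\psi_1}\le C\beta_\ell\Big(s+\max_v\|e_v^{(\ell-1)}\|_{\psi_1}\Big).
$$

In case (b), fix $v$ and let $E_\ell$ be the maximum of $e_u^{(\ell)}$ over nodes $u$ within distance $K-\ell$ of $v$. Equation (4) gives $E_\ell\le CL_\ell(\delta+E_{\ell-1})$. At most $(d+1)^K$ nodes enter $E_0$, so the Gaussian maximal inequality gives $\mathbb EE_0^2\le Cs^2\log d$.

In both cases,

$$
\mathbb E|f_{\theta+sg}(v)-f_\theta(v)|^2\le\Gamma^2s^2\qquad\text{for all }v\text{ and all }s>0,\tag{5}
$$

where $\Gamma=C\prod_\ell\beta_\ell$ in case (a) and $\Gamma=C\sqrt{\log d}\prod_\ell L_\ell$ in case (b). We may assume $\Gamma\ge1$.

**Covering.** We use the Gaussian shift argument behind the dual Sudakov inequality (Ledoux and Talagrand, 1991). Let $\|\cdot\|_m$ be the empirical $L^2$ norm on $v_1,\dots,v_m$. Suppose that $f_{\theta_1},\dots,f_{\theta_I}\in\mathcal F$ have pairwise distances greater than $t$. Then the sets

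$$
A_i=\{\theta:\|f_\theta-f_{\theta_i}\|_m\le t/2\}
$$

are disjoint. Put $s=t/(4\Gamma)$ and $\mathsf G_\theta=N(\theta,s^2\,\mathrm{Id})$. By (5) and Markov's inequality, $\mathsf G_{\theta_i}(A_i)\ge3/4$. Cauchy–Schwarz gives

$$
\tfrac9{16}\le\mathsf G_{\theta_i}(A_i)^2\le e^{\|\theta_i\|_2^2/s^2}\,\mathsf G_0(A_i).
$$

Summing over $i$ shows that $I\le2e^{C\Gamma^2/t^2}$. So $\mathcal F\cup-\mathcal F$ has covering number $\mathcal C(t)\le4e^{C\Gamma^2/t^2}$.

Dudley's truncated entropy integral (Bartlett et al., 2017, Lemma A.5) bounds the empirical Rademacher complexity by

$$
C\Big(a+\frac1{\sqrt m}\int_a^{2H}\sqrt{\log\mathcal C(t)}\,dt\Big)\qquad\text{for every }a\in(0,2H].
$$

If $\Gamma\le\sqrt m$, take $a=\Gamma/\sqrt m$. Otherwise use the trivial bound $H$. In both cases $\mathfrak R_m\le C\Phi(\Gamma/\sqrt m)$. ∎

### 4.3 Implications: A Reciprocal Law for Structural Complexity

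We can now identify the best guarantee available at a given edge budget.

**Theorem 4 (Reciprocal law).** *Let $d=\nu^q$, and write $\eta^{(\ell)}=nk_\ell$ for the edge budgets. Put*

$$
\Lambda_\circ=\prod_{\ell=1}^K\Big(\frac d{k_\ell}\Big)^{1/q}=\prod_{\ell=1}^K\Big(\frac{2|E|}{\eta^{(\ell)}}\Big)^{1/q}.
$$

*With infima taken over all choices of $k_\ell$-sparse rules active at $z^\circ$,*

$$
c\min\Big\{1,\frac{\Lambda_\circ}{\sqrt m}\Big\}\le\inf\mathcal E_m\le2\inf\mathfrak R_m\le C\,\Phi\Big(\frac{\Lambda_\circ}{\sqrt m}\Big).
$$

*Soft-thresholded softmax attains the upper bound. Consequently, for $\varepsilon$ below a constant, the optimal number of labels for excess risk $\varepsilon$ lies between $c\Lambda_\circ^2/\varepsilon^2$ and $C\Lambda_\circ^2\log^2(1/\varepsilon)/\varepsilon^2$.*

*Proof.* The lower bound follows from Lemma 1 and Theorem 2. By Theorem 3(a), it remains to show that $T_k\circ p_\beta$ is active at $z^\circ$ for $\beta=8\log(8q)(d/k)^{1/q}$.

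If a probability vector $p$ puts mass at least $7/8$ on a set $S$ with $|S|\le1+k/4$, then

$$
\|T_k(p)\|_1\ge\frac{\frac78(k+1)-|S|}k\ge\frac58-\frac1{8k}\ge\frac12.\tag{6}
$$

Let $j=\lfloor(1+k/4)^{1/q}\rfloor$, so that $k^{1/q}/8\le j\le\nu$. Let $S$ consist of the $j^q$ grid points whose coordinates are all among the $j$ largest values. Under $p_\beta(z^\circ)$, each coordinate has a truncated geometric distribution with ratio $e^{-\beta/\nu}$. The mass outside $S$ is therefore at most $qe^{-\beta j/\nu}\le1/8$, and (6) applies. ∎

**Remark 2.** Fix the budgets $k_\ell$ and let $d$ grow. The lower bound becomes a positive constant for every $m$. Thus no family of rules active on the grid admits a vanishing bound that depends only on $m$, the network size and norms, and the number of effective edges per node. In particular, the natural repair $\sqrt{k_1k_2/m}$ of the bound of Wang et al. is impossible. Corollary 2 gives the same conclusion for their architecture.

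The exact regularity of the grid is not essential.

**Corollary 3.** *Let $Z$ consist of $d$ independent uniform scores in $[0,1]^q$, and suppose that every $k_\ell\ge C\log d$. Then Theorem 4 holds for any such $d$ when "active at $z^\circ$" is replaced by "active at $Z$ with probability at least $1/2$".*

*Proof.* For the lower bound, put $j=\lfloor(d/(2k))^{1/q}\rfloor$. If $j\ge1$, divide $[0,1]^q$ into $j^q$ equal cubes. By the Chernoff bound, all of them contain more than $k$ scores with probability at least $1-de^{-k/4}\ge3/4$. On this event,

$$
\rho_k(Z)\le1/j\le2(2k/d)^{1/q}.
$$

If $j=0$, the outer inequality follows from $\rho_k\le1$. So each rule is active at some profile satisfying this inequality, and Theorem 2 applies.

For the upper bound, let $\beta=A(d/k)^{1/q}$, $\mu=k/A^q$ and $t_u=q-\mathbf 1^\top Z_u$. Let $S$ index the scores in the cube of side $(k/(32d))^{1/q}$ at the corner $\mathbf 1$. Then

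$$
\mathbb E|S|=k/32,\qquad\mathbb E\sum_{u\notin S}e^{-\beta t_u}\le q\mu e^{-A/32}.
$$

The corner cube of side $1/\beta$ contains $\mu$ scores on average. If $\mu\ge17$, the Markov and Chernoff bounds give, with probability at least $5/8$,

$$
|S|\le k/4,\qquad\sum_{u\notin S}e^{-\beta t_u}\le8q\mu e^{-A/32},\qquad\sum_ue^{-\beta t_u}\ge e^{-q}\mu/2.
$$

Take $A=32(q+\log(128q))$. The assumption on $k$ ensures $\mu\ge17$, and the softmax mass outside $S$ is at most $1/8$. Now apply (6) and Theorem 3(a). ∎

Finally, the isolation radius answers the same question for arbitrary profiles.

**Corollary 4.** *Let $z^{(1)},\dots,z^{(K)}$ be profiles with positive isolation radii, and put $\Lambda=\prod_\ell\rho_{k_\ell}(z^{(\ell)})^{-1}$. Over all choices of $k_\ell$-sparse rules active at these profiles,*

$$
c\min\{1,\Lambda/\sqrt m\}\le\inf\mathcal E_m\le C\,\Phi\big(\Lambda\sqrt{(\log d)/m}\big).
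$$

*The factor $\sqrt{\log d}$ cannot be removed in general.*

*Proof.* The bounds follow from Theorem 2 and from Theorems 1(b) and 3(b).

For the last claim we adapt the max-pooling construction of Vardi et al. (2022). Take $K=q=k=1$, $d=2^{2m}$ and $z=(1,0,\dots,0)$, so that $\Lambda=1$. In the graph of Theorem 2, index the leaves of each tree by $a\in\{\pm1\}^{2m}$. Give leaf $a$ of tree $j$ the feature $(1,\mathbf 1[a_j=1]e_a)/\sqrt2$.

Let network $b$ use $\sqrt2$ times coordinate $e_b$ as the score, the constant $1$ as the value, and no self term. If $b_j=1$, root $j$ sees a permutation of $z$ and outputs $\|\pi(z)\|_1\ge1/2$. Otherwise it sees $d$ equal scores and outputs zero. The learning argument of Theorem 2 gives $\mathcal E_m\ge1/8$ at $m=\frac12\log_2d$. ∎

**Remark 3.** Corollary 4 also shows when sparsity is cheap. Suppose that a few neighbors have scores in a cube of constant side, separated from all other scores by a constant gap. Then $\rho_k$ is bounded below, and $O(\log d)$ labels suffice for a fixed error, however small $k/d$ is. At the other extreme, suppose that the rules are $k$-sparse and active at every profile with distinct scores. Applying Theorem 2 to shrinking grids then gives $\mathcal E_m\ge c$ for every $m$.

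## 5. Conclusion

We determined how far edge-count guarantees for graph attention can be improved by redesigning the attention rule. For evenly spread scalar scores, keeping $k$ of $d$ edges multiplies the optimal number of labels by order $(d/k)^2$ in each layer, and soft-thresholded softmax achieves this cost. For general scores, the cost is governed by the isolation radius.

These are worst-case results for deterministic equivariant rules, at fixed depth and width and with unrestricted feature dimension. They do not cover fixed masks, free per-edge masks or random edge sampling. They are also compatible with the accuracy gains that Wang et al. report on particular datasets. They show that a worst-case bound increasing in the number of effective edges cannot explain a benefit from sparser attention rules. We leave open whether the factor $\log^2(1/\varepsilon)$ in Theorem 4 is necessary, and which profiles require the factor $\sqrt{\log d}$ in Corollary 4.
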